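\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{QUILT: Near-Optimal Nonconvex Finite-Sum Optimization under\\
Every Quadratic Similarity Assumption, Known or Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced methods for nonconvex finite sums have been analyzed one assumption at a time: individual smoothness, mean-squared smoothness, Hessian variance and, recently, the nested similarity of SILAGE. Each of these confines the Gram matrix of the $N$ component gradient differences to a convex set $\cK$. We determine the oracle complexity for every such set, up to a factor $\log^2N$. Let $e_k$ be the worst-case error over $\cK$ of the best approximation of the mean by $k$ components, and let $\Lambda=\max_k ke_{k-1}$. Every randomized algorithm needs $\Omega(N+\Lambda\Delta/\eps)$ queries to reach squared gradient norm $\eps$ from initial gap $\Delta$. A multilevel method, QUILT, nearly attains this bound with at most nine component gradients in each iteration and $\cO(\log N)$ stored vectors. We then show that $\cK$ need not be known: one algorithm attains the leading term, up to $\log^3N$, for all $\cK$ at once. The additive price is about $N^2$ queries in general, and about $nN$, with polynomial computation, for an unknown partition into $n$ groups. Both prices are nearly optimal. As an application, when similarity is given by a metric on the samples, the complexity is determined by the $k$-median costs of the dataset.
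\end{abstract}

\section{Introduction}

\subsection{Finite sums with structure}

Empirical risk minimization leads to problems of the form
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big[f(x):=\frac1N\sum_{i=1}^Nf_i(x)\Big],\qquad N\ge2,
\end{equation}
with smooth and possibly nonconvex components $f_i$. If all we know is that each $f_i$ is $L_{\max}$-smooth, then an $\eps$-stationary point costs $\Theta(N+\sqrt NL_{\max}\Delta/\eps)$ queries \cite{spider,page,peng}. Datasets usually have more structure. Samples come in silos, silos form hierarchies, and nearby samples have similar losses. This raises two questions.
\begin{itemize}
\item \textbf{Known structure.} Given any description of how the components resemble one another, how many queries are needed? Does the optimal rate force large batches or large memory?
\item \textbf{Unknown structure.} Can an algorithm that is given no description do as well as one that is given the best description?
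\end{itemize}
We answer both questions, up to logarithmic factors, for all descriptions that consist of quadratic inequalities on gradient differences.

\subsection{Related work and contributions}

Upper bounds have been obtained by pairing an assumption with a sampling scheme. Horv\'ath and Richt\'arik \cite{horvath} studied arbitrary sampling. Tyurin et al.\ \cite{tyurin} analyzed PAGE with general unbiased samplings, including stratified sampling, under weighted Hessian variance. Sokolov, Condat and Richt\'arik \cite{silage} split $N=nm$ samples into $n$ known groups and separated across-group from within-group similarity. Their method SILAGE stores $n$ vectors and uses batches of order $m$. It thereby interpolates between the refreshes of PAGE and the $N$ stored vectors of SILVER \cite{silver}. In convex problems, clusters, neighborhoods and smoothness in the data were exploited in \cite{cluster,hofmann,jadbabaie}. Sampling probabilities were learned online in \cite{borsos,elhanchi}.

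Lower bounds are known for mean-squared smoothness \cite{spider,zhougu,page} and, by recent work of Peng, Tang and Jia \cite{peng}, for individual smoothness. We know of no earlier result that gives the complexity as a function of the assumption. Our contributions are as follows.

\begin{itemize}
\item \textbf{One formula for all assumptions.} The complexity is $\widetilde\Theta(N+\Lambda\Delta/\eps)$, where $\Lambda$ is defined by a finite-dimensional sparse approximation problem (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound covers all randomized algorithms.
\item \textbf{Small batches and small memory together.} After one initial pass, QUILT (\emph{QUadrature In Levels of Time}) evaluates at most nine component gradients in every iteration and stores $\cO(\log N)$ vectors.
\item \textbf{One algorithm for all assumptions.} A second method nearly attains the leading term without knowing the assumption (Theorem~\ref{thm:univ}). For hidden groups it needs only polynomial computation (Theorem~\ref{thm:groups}). The additive costs of learning are nearly optimal (Theorem~\ref{thm:price}).
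\item \textbf{Clustering determines the complexity.} For similarity given by any metric, $\Lambda$ can be read off from the $k$-median costs $q_k$ of the data (Corollary~\ref{cor:metric}).
\end{itemize}
Table~\ref{tab} lists some special cases.

\begin{table}[h]
\centering\small
\caption{Coefficient of $\Delta/\eps$, up to factors logarithmic in $N$. The last column is optimal under the conditions in Section~\ref{sec:comp}. The earlier upper bounds follow from \cite{page,tyurin,silage}.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Assumption}&\textbf{Earlier work}&\textbf{This paper}\\\hline
Individual smoothness&$\sqrt NL_{\max}$, tight \cite{peng}&recovered\\
$n$ known groups, $m\ge n$&$\min\{nL,L+\sqrt N\delta_1\}+\sqrt N\delta_2$&$L+\sqrt n\delta_1+\sqrt N\delta_2$\\
$n$ unknown groups&$L+\sqrt N(\delta_1+\delta_2)$&$L+\sqrt n\delta_1+\sqrt N\delta_2$\\
Data on a grid in $[0,1]^s$, $s\ge2$&$LN^{s/(2s+2)}$&$LN^{1/2-1/s}$\\
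Any metric on the samples&no characterization&$L+\max_k\sqrt k\,q_k$\\
Any $\cK$, known or unknown&no characterization&$\Lambda$\\\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Reference points on several time scales appear in SNVRG \cite{snvrg} and are related to multilevel Monte Carlo \cite{heinrich}. The duality between randomized and average-case quadrature is classical \cite{novak}, as is rate-monotonic scheduling \cite{liu}. Our hard functions use a gated chain of blocks with a bounded radial map, as in \cite{peng}, which builds on \cite{carmon}. What is new there is the encoding of an arbitrary Gram matrix in the chain, after its easily estimated part has been projected away. The adaptive method turns a failed descent into a counterexample for an online learner. The learners use weighted majority \cite{lw} and ridge leverage scores \cite{bach}.

\paragraph{Terminology.}
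A \emph{query} $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm may choose its queries and output as arbitrary measurable functions of its randomness and all earlier replies. It \emph{solves} an instance if its output $\hat x$ satisfies $\E\norm{\nabla f(\hat x)}^2\le\eps$. As in \cite{silage}, \emph{memory} counts vectors in $\R^d$. Constants in $\cO$ and $\Omega$ are universal unless stated otherwise, and tildes hide powers of $\log N$. Throughout,
\[
w:=(1/N,\dots,1/N)^\top,\qquad J:=\lfloor\log_2N\rfloor+1,\qquad M:=2^J\in(N,2N].
\]

\section{Assumptions}

\begin{assumption}[Initial gap]\label{as:gap}
$f(x^0)-\inf f\le\Delta$.
\end{assumption}

Let $D(x,y)\in\R^{N\times d}$ have rows $\nabla f_i(x)-\nabla f_i(y)$. A \emph{geometry} is a nonempty compact convex set $\cK$ of positive semidefinite $N\times N$ matrices such that $0\preceq G'\preceq G\in\cK$ implies $G'\in\cK$.

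\begin{assumption}[$\cK$-similarity]\label{as:K}
The $f_i$ are differentiable, and for all $x\ne y$,
\[
D(x,y)D(x,y)^\top/\norm{x-y}^2\in\cK.
\]
\end{assumption}

Any family of inequalities $\tr(QG)\le q$ with $Q\succeq0$ and $q\ge0$ defines a geometry, provided that together they bound $\tr G$. For example:
\begin{itemize}
\item \textbf{Smoothness.} $L_i$-smoothness of $f_i$ is $G_{ii}\le L_i^2$, and $L$-smoothness of $f$ is $w^\top Gw\le L^2$. Mean-squared smoothness, Hessian variance and their weighted forms \cite{tyurin} are each one inequality of this kind.
\item \textbf{Nested similarity.} Let $P$ be the orthogonal projector that averages within the groups of a partition, and let $P_0$ average over all of $[N]$. For equal groups, the conditions of \cite{silage} are
\begin{equation}\label{eq:nested}
w^\top Gw\le L^2,\qquad\tr((P-P_0)G)\le N\delta_1^2,\qquad\tr((I-P)G)\le N\delta_2^2.
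\end{equation}
\item \textbf{Pairwise similarity.} The function $f_i-f_j$ is $\rho(i,j)$-smooth when
\begin{equation}\label{eq:pair}
G_{ii}+G_{jj}-2G_{ij}\le\rho(i,j)^2.
\end{equation}
This holds if the Hessian of the loss is $1$-Lipschitz in the sample for a metric $\rho$.
\end{itemize}
Intersections of geometries are geometries, so assumptions can be combined freely.

Write $\norm c_G^2:=c^\top Gc$, and let $\norm c_0$ count the nonzero entries of $c$. The \emph{quadrature profile} of $\cK$ and its \emph{complexity constant} are
\begin{equation}\label{eq:Lambda}
e_k:=\max_{G\in\cK}\ \min_{\norm c_0\le k}\norm{w-c}_G,\qquad\Lambda:=\max_{1\le k\le N}k\,e_{k-1}.
\end{equation}
The minimum is a distance to finitely many subspaces. It is upper semicontinuous in $G$, so the maximum is attained. The function $f$ is $e_0$-smooth, and $e_k=0$ for $k\ge N$. We assume $e_0>0$, since otherwise $f$ is constant. We also use
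\begin{equation}\label{eq:plus}
\omega_j:=2^je_{2^j-1},\qquad\Lambda_+:=\Big(\sum_{j=0}^{J-1}\sqrt{\omega_j}\Big)^2,\qquad\text{so that}\qquad\Lambda/2\le\Lambda_+\le J^2\Lambda.
\end{equation}

The intuition for \eqref{eq:Lambda} is as follows. Descent covers a distance of order $\Delta/\sqrt\eps$ and needs gradients to accuracy $\sqrt\eps$. Fewer than $k$ components maintain this accuracy only over a distance $\sqrt\eps/e_{k-1}$. Scale $k$ therefore costs $ke_{k-1}\Delta/\eps$ queries.

\section{QUILT Algorithm and Convergence Results}

\subsection{Convergence when the geometry is known}

A \emph{$k$-point rule} is a distribution on vectors $c$ with $\norm c_0\le k$. It estimates $\nabla f(x)-\nabla f(y)$ by $D(x,y)^\top c$, using at most $2k$ queries. By Lemma~\ref{lem:rule}, some $k$-point rule satisfies
\begin{equation}\label{eq:rule}
\E\norm{w-c}_G^2\le2e_k^2\qquad\text{for all }G\in\cK.
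\end{equation}
QUILT covers the recent trajectory with dyadic blocks and uses more accurate rules on longer blocks. A block of length $2^\ell$ is evaluated in the background during the next $2^\ell$ iterations.

For $j<J$, set $\theta_j:=2^j\sqrt{\Lambda_+/\omega_j}$, with $\theta_j=\infty$ if $\omega_j=0$. For $\ell<J$, let $j(\ell):=1+\max\{j:\theta_j\le2^\ell\}$, with $j(\ell)=0$ if this set is empty. Let $\pi_\ell$ be a rule satisfying \eqref{eq:rule} with $k=k_\ell:=2^{j(\ell)}-1$.

\begin{algo}[QUILT]\label{alg:q}
Compute $\nabla f(x^0)$. Then, for $t=0,1,\dots$:
\begin{enumerate}
\item If $t>0$, then for each $\ell<J$ with $2^\ell\mid t$, draw a fresh $c\sim\pi_\ell$ and open the level-$\ell$ job $Y_\ell^t:=D(x^t,x^{t-2^\ell})^\top c$. If also $M\mid t$, open the level-$J$ job $\nabla f(x^t)$.
\item Spend up to nine queries on unfinished jobs, lowest level first.
\item With $t_\ell:=\max\{0,2^\ell(\lfloor(t+1)/2^\ell\rfloor-1)\}$, set
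\[
g^t:=\nabla f(x^{t_J})+\sum_{\ell=0}^{J-1}\ \sum_{t_{\ell+1}<s\le t_\ell,\ 2^\ell\mid s}Y_\ell^s,\qquad x^{t+1}:=x^t-\gamma g^t.
\]
\end{enumerate}
\end{algo}

\begin{theorem}[General convergence]\label{thm:upper}
Let Assumptions~\ref{as:gap} and~\ref{as:K} hold, and let $\gamma=1/(7\Lambda_+)$. Every job in Algorithm~\ref{alg:q} is finished before it is used, the algorithm stores $\cO(\log N)$ vectors, and for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x^t)}^2\le\frac{14\Lambda_+\Delta}{T}.
\]
\end{theorem}

\begin{theorem}[Lower bound for every geometry]\label{thm:lower}
Let $\cK$ be any geometry and let $0<\eps\le e_0\Delta$. Suppose a randomized algorithm solves all instances, in all dimensions, that satisfy Assumptions~\ref{as:gap} and~\ref{as:K}. Then on one of them it makes $\Omega(N+\Lambda\Delta/\eps)$ queries in expectation.
\end{theorem}

Returning a uniformly random iterate in Theorem~\ref{thm:upper} gives the characterization.

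\begin{corollary}[Complexity]\label{cor:main}
For every geometry and $0<\eps\le e_0\Delta$, the minimax number of queries is $\Omega(N+\Lambda\Delta/\eps)$ and $\cO(N+\Lambda_+\Delta/\eps)$, where $\Lambda_+=\cO(\Lambda\log^2N)$.
\end{corollary}

The bounds agree up to a constant whenever $\omega_j$ decays geometrically away from a bounded number of peaks.

\subsection{Convergence when the geometry is unknown}

The next method gets its rules from a \emph{learner}, which maintains a $2^\ell$-point rule $\pi_\ell$ for each $\ell<J$. Function values show whether an epoch has made the progress it should. If it has not, bisection locates a faulty step, and the Gram matrices behind that step are handed to the learner.

\begin{algo}[Audited QUILT, parameter $\lambda$]\label{alg:a}
Set $r:=\sqrt\eps/(96J\lambda)$ and $R:=\lceil8\ln(2M)\rceil$. Repeat the following \emph{epoch}, in which $x^0$ denotes the current anchor and $g^0:=\nabla f(x^0)$.
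\begin{enumerate}
\item For $t=0,\dots,M-1$:
\begin{enumerate}
\item If $t>0$, let $2^\ell$ be the largest power of two dividing $t$. Compute $D(x^t,x^{t-2^\ell})^\top c$ for $R$ independent draws $c\sim\pi_\ell$. Let $Y$ be one of these vectors that is within $16\lambda r$ of more than half of them, or any of them if there is none. Set $g^t:=g^{t-2^\ell}+Y$.
\item If $\norm{g^t}\le\frac34\sqrt\eps$, compute $\nabla f(x^t)$. Return $x^t$ if $\norm{\nabla f(x^t)}^2\le\eps$. Otherwise audit $t$ and end the epoch.
\item Set $x^{t+1}:=x^t-rg^t/\norm{g^t}$.
\end{enumerate}
\item If $f(x^M)\le f(x^0)-Mr\sqrt\eps/4$, move the anchor to $x^M$. Otherwise find by bisection a $t$ with $f(x^{t+1})>f(x^t)-r\sqrt\eps/4$, and audit $t$.
\end{enumerate}
The vector $g^t-g^0$ is a sum of at most $J$ increments $Y$. To \emph{audit} $t$, compute the whole matrix $D$ of each increment, and show $G=DD^\top/(2^\ell r)^2$ to the learner at that increment's level $\ell$.
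\end{algo}

Learning real weights requires a precision parameter. Define $\Lambda_b$ as in \eqref{eq:Lambda}, but with the entries of $c$ restricted to $2^{-b}\mathbb Z\cap[-2^b,2^b]$. By compactness of $\cK$, $\Lambda_b$ decreases to $\Lambda$ as $b\to\infty$. If weights of size at most $2^b$ attain the errors $e_k$, rounding gives $\Lambda_b\le\Lambda+N^22^{-b}L_{\max}$, where $L_{\max}^2:=\max_{G\in\cK,i}G_{ii}$. Thus $b=\cO(\log N)$ gives $\Lambda_b\le2\Lambda$ whenever the weights and $L_{\max}/\Lambda$ are polynomial in $N$.

\begin{theorem}[One algorithm for all geometries]\label{thm:univ}
There is an algorithm, with inputs $N,x^0,\Delta,\eps$ only, with the following property. Let Assumption~\ref{as:gap} hold, let $\cK$ be any geometry for which Assumption~\ref{as:K} holds, and let $b\ge\log_2(2N)$ be any integer. Then the algorithm returns $\hat x$ with $\norm{\nabla f(\hat x)}^2\le\eps$, and its expected number of queries is
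\[
\cO\Big(bN^2\log^2N+\frac{\Lambda_b\Delta}{\eps}\log^3N\Big).
\]
\end{theorem}

One may take $\cK$ to be the smallest geometry that contains the instance's own Gram matrices. As $\eps\to0$, Theorem~\ref{thm:lower} shows that advance knowledge of any geometry improves the worst-case cost over that geometry by at most a factor $\cO(\log^3N)$.

The learner behind Theorem~\ref{thm:univ} takes exponential time. Hidden groups admit an efficient learner and a smaller additive term.

\begin{theorem}[Hidden groups]\label{thm:groups}
Let Assumption~\ref{as:gap} hold, and let Assumption~\ref{as:K} hold for the geometry \eqref{eq:nested} of some partition into at most $n$ groups of arbitrary sizes. Given $n,L,\delta_1,\delta_2$, but not the partition, Algorithm~\ref{alg:a} with a suitable $\lambda$ and learner returns $\hat x$ with $\norm{\nabla f(\hat x)}^2\le\eps$ after
\[
\cO\Big(nN\log^3N+\big(L+\sqrt n\,\delta_1\log N+\sqrt N\delta_2\big)\frac{\Delta}{\eps}\log^3N\Big)
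\]
queries in expectation. Each epoch takes $\mathrm{poly}(N,d)$ arithmetic operations.
\end{theorem}

\begin{theorem}[The price of not knowing]\label{thm:price}
Let $3\le n\le N$, let $\Delta=2n$, and let $\eps$ be a sufficiently small universal constant. There is a family of instances satisfying Assumption~\ref{as:gap} with these properties.
\begin{enumerate}
\item[(a)] Each instance has a geometry with $\Lambda_b=\cO(n)$ for some $b=\cO(\log N)$. Each also satisfies \eqref{eq:nested} with at most $n$ groups, $L=\cO(1)$, $\delta_1=\cO(\sqrt N)$ and $\delta_2=0$.
\item[(b)] Every algorithm that solves all of them makes $\Omega(nN)$ expected queries on one of them.
\end{enumerate}
\end{theorem}

For $n=o(N/\log^8N)$, the $\eps$-dependent terms of Theorems~\ref{thm:univ} and~\ref{thm:groups} are $o(nN)$ on this family. Hence neither additive term can be reduced by more than logarithmic factors in general.

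\subsection{Comparison with closely related baselines}\label{sec:comp}

To apply Corollary~\ref{cor:main}, one bounds $e_k$ from above by a sampling scheme and from below by a Gram matrix.

\paragraph{Comparison with PAGE and SPIDER.}
Under individual smoothness, uniform sampling gives $e_k\le L_{\max}/\sqrt k$. The matrix $L_{\max}^2I$ gives $e_{\lfloor N/2\rfloor}\ge L_{\max}/\sqrt{2N}$. Both $\Lambda$ and $\Lambda_+$ are therefore of order $\sqrt NL_{\max}$. This recovers the rate of \cite{spider,page} and the nonconvex lower bound of \cite{peng}.

\paragraph{Comparison with SILAGE.}
Consider nested partitions into $1=n_0<n_1<\dots<n_h=N$ equal cells. Let $P_a$ be their averaging projectors, and let $P_{-1}=0$.

\begin{corollary}[Hierarchies]\label{cor:tree}
Let $\cK$ be given by $\tr((P_a-P_{a-1})G)\le N\delta_a^2$ for $0\le a\le h$, where $\delta_0=L$. Put $\Gamma:=\max_a\sqrt{n_a}\,\delta_a$. Then $\Lambda=\cO(\Gamma)$ and $\Lambda_+=\cO(h^2\Gamma)$. If $\delta_a/\sqrt{n_a}$ is nonincreasing in $a$, then $\Lambda=\Omega(\Gamma)$.
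\end{corollary}

The setting of \cite{silage} is $h=2$. For example, take $n=m$, $\delta_1=L$ and $\delta_2=0$. The bounds for SILAGE and PAGE have coefficient $\sqrt NL$, while the optimal one is $N^{1/4}L$. Theorem~\ref{thm:groups} nearly attains the latter without being given the groups.

\paragraph{Comparison with stratification by clustering.}
Clustering the data before training is proposed in \cite{tyurin,silage}. The next result determines how much can be gained from pairwise similarity. For a metric $\rho$ on $[N]$, the $k$-median cost is
\[
q_k:=\min_{|C|\le k}\frac1N\sum_{i=1}^N\rho(i,C).
\]

\begin{corollary}[Arbitrary metrics]\label{cor:metric}
Let $\cK$ be given by \eqref{eq:pair} and $w^\top Gw\le L^2$, where $L\ge q_1$. Put $\Gamma:=L+\max_k\sqrt k\,q_k$. Then $\Lambda=\cO(\Gamma)$ and $\Lambda=\Omega(\Gamma/\log^{5/2}N)$. For $\eps\le L\Delta$, the complexity is therefore $\widetilde\Theta(N+\Gamma\Delta/\eps)$.
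\end{corollary}

For samples $z_i\in[0,1]^s$ with fixed $s\ge2$ and $\rho(i,j)=L\norm{z_i-z_j}_\infty$, we have $q_k=\cO(Lk^{-1/s})$. Thus $\Gamma=\cO(LN^{1/2-1/s})$, and this order is attained on a grid. On a grid, the stratified bound of \cite{tyurin} with $g$ groups is of order $L(g+\sqrt Ng^{-1/s})$, which is at best $LN^{s/(2s+2)}$.

\section{Additional Results and Limitations}

Suppose that $\norm{\nabla f}^2\ge2\mu(f-\inf f)$ everywhere. By Theorem~\ref{thm:upper}, restarting QUILT from a random iterate after $\lceil14\Lambda_+/\mu\rceil$ iterations halves the expected gap. An expected gap $\eps\le\Delta/2$ therefore costs $\cO((N+\Lambda_+/\mu)\log(\Delta/\eps))$ queries.

The factor $\log^2N$ in Corollary~\ref{cor:main} remains open to improvement, and the lower bounds use high dimension. Near-optimal rules may be hard to compute for a general $\cK$, and our memory count excludes their description. The adaptive methods do not have logarithmic memory. We do not treat convexity, bounded gradient variance or higher-order smoothness, and we report no experiments.

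\appendix

\section{Auxiliary results}

\begin{lemma}[Descent; \cite{page}]\label{lem:desc}
If $f$ is $L$-smooth and $x^+=x-\gamma g$ with $\gamma>0$, then
\[
f(x^+)\le f(x)-\frac\gamma2\norm{\nabla f(x)}^2+\frac\gamma2\norm{g-\nabla f(x)}^2-\Big(\frac1{2\gamma}-\frac L2\Big)\norm{x^+-x}^2.
\]
\end{lemma}

\begin{lemma}[Matrix Chernoff; \cite{tropp}]\label{lem:chern}
Let $X_1,\dots,X_s$ be independent $N\times N$ matrices with $0\preceq X_a\preceq BI$ and $\E X_a=I$. Then $\frac1s\sum_aX_a\succeq I/2$ with probability at least $1-Ne^{-s/(8B)}$.
\end{lemma}

\begin{lemma}[Near-optimal rules]\label{lem:rule}
For every $k\ge0$, some finitely supported $k$-point rule satisfies \eqref{eq:rule}.
\end{lemma}
\begin{proof}
If $e_k>0$, the open sets $\{G:\norm{w-c}_G^2<2e_k^2\}$ with $\norm c_0\le k$ cover $\cK$. Take a finite subcover. The payoff $\norm{w-c}_G^2$ is linear in $G$, so the minimax theorem gives the required distribution on these finitely many vectors.

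If $e_k=0$, take $c$ with zero error at a relative interior point of $\cK$. A nonnegative linear function on $\cK$ that vanishes at such a point vanishes on all of $\cK$.
\end{proof}

\begin{lemma}[Expected query counts]\label{lem:yao}
Suppose that, on a random instance, every deterministic algorithm making fewer than $Q$ queries has $\norm{\nabla f(\hat x)}^2\ge8\eps$ with probability at least $1/2$. Then a randomized algorithm that solves all these instances makes at least $Q/4$ expected queries on one of them.
\end{lemma}
\begin{proof}
Otherwise, on the random instance, it reaches $Q$ queries with probability at most $1/4$. Stop it just before that point and apply the hypothesis to each value of its randomness. The original algorithm then has $\norm{\nabla f(\hat x)}^2\ge8\eps$ with probability at least $1/4$. Its expected error is at least $2\eps$, a contradiction.
\end{proof}

\section{QUILT: proof of Theorem~\ref{thm:upper}}

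\paragraph{The budgets.}
If $j(\ell)=j+1$, then $2^\ell\ge\theta_j$. If $j(\ell)=j<J$, then $2^\ell<\theta_j$. If $j(\ell)=J$, then $e_{k_\ell}=0$. Summing geometric series gives
\begin{equation}\label{eq:budget}
\sum_{\ell<J}\frac{k_\ell}{2^\ell}\le\sum_{j<J}\frac{2^{j+2}}{\theta_j}=4,\qquad
W:=\sum_{\ell<J}2^\ell e_{k_\ell}\le\sum_{j:\,\omega_j>0}2\theta_je_{2^j-1}=2\Lambda_+.
\end{equation}

\paragraph{The schedule.}
Give a level-$\ell$ job opened at time $s$ the window $\{s,\dots,s+2^\ell-1\}$. Any two windows are nested or disjoint. By \eqref{eq:budget}, the jobs of level at most $\ell$ inside such a window need at most $2^\ell(2\cdot4+N/M)\le9\cdot2^\ell$ queries.

Suppose some job misses its window, and take the earliest one of lowest level. Then all $9\cdot2^\ell$ queries of its window went to the jobs just counted. They are therefore all finished, a contradiction. A level-$\ell$ job used at time $t$ has $0<s\le t_\ell$, so $s+2^\ell-1\le t$ and the job is finished.

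We have $t_0=t$ and $t_\ell-t_{\ell+1}\in\{0,2^\ell,2^{\ell+1}\}$. Hence $g^t$ uses at most two jobs of each level. The job $Y_\ell^s$ is used only while $t_\ell\in\{s,s+2^\ell\}$, which lasts $2^{\ell+1}$ iterations. Each level therefore keeps only a constant number of iterates, partial sums and finished jobs.

\paragraph{The estimator error.}
Let $\xi_\ell^s:=Y_\ell^s-\nabla f(x^s)+\nabla f(x^{s-2^\ell})$. The blocks used in $g^t$ tile $[t_J,t]$. Thus $g^t-\nabla f(x^t)=\sum_\ell\zeta_\ell^t$, where $\zeta_\ell^t$ is a sum of at most two errors $\xi_\ell^s$. The vector $c$ is drawn after $x^s$ is determined, so \eqref{eq:rule} gives
\[
\E\norm{\xi_\ell^s}^2\le2e_{k_\ell}^2\E\norm{x^s-x^{s-2^\ell}}^2\le2^{\ell+1}e_{k_\ell}^2\sum_{u=s-2^\ell}^{s-1}\E\norm{x^{u+1}-x^u}^2.
\]
Put $S:=\sum_{t<T}\E\norm{x^{t+1}-x^t}^2$. Blocks of one level share no step, so
\[
\sum_{t<T}\E\norm{\zeta_\ell^t}^2\le2\cdot2^{\ell+1}\cdot2^{\ell+1}e_{k_\ell}^2S=8(2^\ell e_{k_\ell})^2S.
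\]
Minkowski's inequality gives $\sum_{t<T}\E\norm{g^t-\nabla f(x^t)}^2\le8W^2S\le32\Lambda_+^2S$.

\paragraph{Descent.}
Sum Lemma~\ref{lem:desc} over $t<T$, with $L=e_0\le\Lambda_+$:
\[
\frac\gamma2\sum_{t<T}\E\norm{\nabla f(x^t)}^2\le\Delta-\frac S{2\gamma}\big(1-\gamma\Lambda_+-32\gamma^2\Lambda_+^2\big)\le\Delta.
\]
The last step uses $1/7+32/49<1$. \qed

\section{Lower bounds}

\subsection{The chain}

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0.9]$ and $\psi=1$ on $[0.95,\infty)$. Let $\nu(z):=z/\sqrt{1+\norm z^2}$ on $\R^p$. For unit vectors $u_1,\dots,u_H\in\R^p$ and $x=(x_1,\dots,x_H)\in(\R^p)^H$, put $\alpha_h:=\ip{u_h}{\nu(x_h)}$, $\alpha_0:=1$, and
\[
F(x):=\frac{\norm x^2}{800}-\sum_{h=1}^H\psi(\alpha_{h-1})(1+\alpha_h).
\]
We call the $h$th summand \emph{link} $h$. It is \emph{open} at $x$ if $\alpha_{h-1}>0.9$. A link that is not open has zero value and zero gradient. All instances below start at $x^0=0$.

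\begin{lemma}\label{lem:chain}
There are universal constants $c_0,\ell_0>0$ such that:
\begin{enumerate}
\item[(i)] $F(0)-\inf F\le2H$;
\item[(ii)] for $a\in\R$ and $v\in\R^p$, the function $\psi(\alpha_{h-1})(a+\ip v{\nu(x_h)})$ has Hessian norm at most $\ell_0(|a|+\norm v)$;
\item[(iii)] $\norm{\nabla F(x)}\ge c_0$ whenever $\alpha_H\le0.9$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each link lies in $[0,2]$, which gives (i). The maps $\nu$ and $\psi$ and their first two derivatives are bounded independently of $p$. The product rule gives (ii).

For (iii), take the first $h$ with $\alpha_h<0.95$. Write $z=x_h$, $u=u_h$, $\alpha=\alpha_h$ and $\varrho=\sqrt{1+\norm z^2}$. Since $\psi(\alpha_{h-1})=1$,
\[
\nabla_{x_h}F=\frac z{400}-\frac\mu\varrho\big(u-\alpha\nu(z)\big).
\]
Here $\mu=1+\psi'(\alpha_h)(1+\alpha_{h+1})\in[1,1+2\max\psi']$, with $\mu=1$ if $h=H$. The norm of this vector depends only on $\mu$, $\ip uz$ and $\norm z$. We may therefore regard $u$ as fixed and $z$ as lying in a fixed plane. The norm tends to infinity with $\norm z$, uniformly in $\mu$. By compactness, it suffices to exclude a zero with $\alpha\le0.95$.

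At a zero, $u$ is parallel to $z$. So $\nu(z)=\alpha u$ and $\varrho^{-2}=1-\alpha^2$, and the equation becomes $\alpha=400\mu(1-\alpha^2)^2$. This forces $\alpha>0$ and $\alpha^2\ge0.95$, hence $\alpha>0.95$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The first lemma removes the part of the mean that is easy to estimate.

\begin{lemma}\label{lem:gram}
There are vectors $\phi_1,\dots,\phi_N\in\R^N$ with Gram matrix $G'\in\cK$, a unit vector $\bar\phi$, a number $\sigma>0$ and an integer $\kappa\le N$ such that:
\begin{enumerate}
\item[(i)] $\frac1N\sum_i\phi_i=\sigma\bar\phi$ and $\kappa\sigma\ge\Lambda/2$;
\item[(ii)] the projection of $\bar\phi$ on the span of fewer than $\kappa$ of the $\phi_i$ has norm at most $\sqrt3/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda=ke_{k-1}$, and let $G\in\cK$ attain $e_{k-1}$. Write $G$ as the Gram matrix of $y_1,\dots,y_N\in\R^N$, with mean $\bar y$. Among spans of at most $\lceil k/2\rceil-1$ of the $y_i$, let $V$ be closest to $\bar y$, at distance $\sigma$. Then
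\[
e_{k-1}\le\sigma\le e_{\lceil k/2\rceil-1}\le\Lambda/\lceil k/2\rceil\le2e_{k-1}.
\]
Let $\phi_i$ be the projection of $y_i$ on $V^\perp$, so that $G'\preceq G$. Put $\kappa:=\lfloor k/2\rfloor+1$. Then (i) holds.

Adding at most $\kappa-1$ vectors to those spanning $V$ gives at most $k-1$ vectors. Their span is at distance at least $e_{k-1}\ge\sigma/2$ from $\bar y$. Thus $\bar\phi$ is at distance at least $1/2$ from the span of the corresponding $\phi_i$, which is (ii).
\end{proof}

\paragraph{The instance.}
Let $Z_1,\dots,Z_H:\R^N\to\R^p$ be independent, uniformly random linear isometries, and set $u_h:=Z_h\bar\phi$. For $v\in\R^N$, define
\[
F_v(x):=\ip v{\bar\phi}\frac{\norm x^2}{800}-\sum_{h=1}^H\psi(\alpha_{h-1})\big(\ip v{\bar\phi}+\ip{Z_hv}{\nu(x_h)}\big).
\]
The map $v\mapsto F_v$ is linear, and $F_{\bar\phi}=F$. Links of equal parity involve disjoint blocks of variables. By Lemma~\ref{lem:chain}(ii), $F_v$ is therefore $\ell_1\norm v$-smooth with $\ell_1:=4\ell_0+1$. Set
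\[
f_i(x):=\frac{\eta^2}{\ell_1}F_{\phi_i}(x/\eta),\qquad\eta:=\frac{\ell_1\sqrt{8\eps}}{c_0\sigma},\qquad H:=\Big\lfloor\frac{c_0^2\sigma\Delta}{16\ell_1\eps}\Big\rfloor,
\]
and suppose for now that $H\ge1$.

For every $c\in\R^N$, the function $\sum_ic_if_i$ is smooth with constant $\norm{\sum_ic_i\phi_i}=\norm c_{G'}$. This says that $D(x,y)D(x,y)^\top\preceq\norm{x-y}^2G'$, so Assumption~\ref{as:K} holds. Also $f(x)=(\sigma\eta^2/\ell_1)F(x/\eta)$. By Lemma~\ref{lem:chain}, the gap is at most $\Delta$, and $\norm{\nabla f(x)}^2\ge8\eps$ whenever $\alpha_H(x/\eta)\le0.9$. From now on we use unscaled variables.

\begin{lemma}\label{lem:slow}
If $p$ is large enough, a deterministic algorithm making fewer than $\kappa H$ queries outputs a point with $\alpha_H\le0.9$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Count the output as a last query, so there are at most $\kappa H$ queries. Let $\tau_h$ be the index of the first query with $\alpha_h>0.9$, or $\infty$ if there is none. Thus $\tau_0=1$.

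Fix $h$ and condition on all $Z_{h'}$ with $h'\ne h$. Run the algorithm against the oracle with link $h+1$ deleted; nothing is deleted if $h=H$. This oracle is correct wherever $\alpha_h\le0.9$. The two runs therefore make the same queries up to and including number $\tau_h$.

The modified reply to $(i,x)$ depends on $Z_h$ only through $Z_h\phi_i$, and only if link $h$ is open at $x$. Reveal $Z_h\phi_i$ at every such query. Before a given query, let $S$ be the set of revealed indices and let $V_S:=\operatorname{span}\{\phi_i:i\in S\}$. Each revealed direction was chosen from earlier information. By induction and rotational invariance, the restriction of $Z_h$ to $V_S^\perp$ is conditionally a uniform isometry into $(Z_hV_S)^\perp$. The query point is determined by the revealed information.

If $|S|<\kappa$, split $\bar\phi$ along $V_S$ and $V_S^\perp$. Lemma~\ref{lem:gram}(ii) gives
\[
\alpha_h\le\sqrt3/2+|\ip\xi{\nu(x_h)}|,
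\]
where $\xi$ is conditionally uniform on the unit sphere of a subspace of dimension at least $p-N$. Since $\sqrt3/2+0.03<0.9$, Chebyshev's inequality bounds the conditional probability of $\alpha_h>0.9$ by $1/(0.03^2(p-N))$.

Take a union bound over all links and queries, with $p$ large. With probability at least $1/2$, every finite $\tau_h$ is preceded by at least $\kappa$ queries at which link $h$ is open. These queries have index at least $\tau_{h-1}$, so $\tau_h\ge\tau_{h-1}+\kappa$ for all $h$. Hence $\tau_H>\kappa H$.
\end{proof}

If $H\ge1$, Lemmas~\ref{lem:yao} and~\ref{lem:slow} give the lower bound $\kappa H/4=\Omega(\Lambda\Delta/\eps)$. If $H=0$, then $\Lambda\Delta/\eps\le2\kappa\sigma\Delta/\eps=\cO(N)$. It remains to prove an $\Omega(N)$ bound.

\paragraph{The term $N$.}
Let $G$ attain $e_0$, and put $a:=Gw/e_0$. Then $w^\top a=e_0$, and $aa^\top\preceq G$ by Cauchy--Schwarz. Draw a uniform index $i^*$ and an independent uniform sign $\chi$. In dimension one, let
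\[
f_i(x):=a_ix^2/2+\mathbf 1_{\{i=i^*\}}\chi N\sqrt{2\eps}\,x.
\]
Assumption~\ref{as:K} holds, $f'(x)=e_0x+\chi\sqrt{2\eps}$, and the gap is $\eps/e_0\le\Delta$.

Suppose the expected number of queries is less than $N/16$. The algorithm exceeds $N/4$ queries with probability less than $1/4$. It meets $i^*$ within $N/4$ queries with probability at most $1/4$. So with probability more than $1/2$ it never queries $i^*$. This event and the output on it are independent of $\chi$. Therefore $\E f'(\hat x)^2>\frac12\cdot2\eps$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

Take $H=n-2$ and $\eps\le c_0^2/8$. Draw uniform indices $i_1,\dots,i_H\in[N]$ and uniform unit vectors $u_1,\dots,u_H$, all independently. Let
\[
f_i(x):=N\Big(\mathbf 1_{\{i=1\}}\frac{\norm x^2}{800}-\sum_{h:\,i_h=i}\psi(\alpha_{h-1})(1+\alpha_h)\Big).
\]
Then $f=F$, and the gap is at most $2n$.

\paragraph{Part (a).}
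Let $S:=\{1,i_1,\dots,i_H\}$. Each block of variables occurs in at most two links. Lemma~\ref{lem:chain}(ii) therefore gives $\sum_i\norm{\nabla^2f_i(x)v}^2\le CN^2\norm v^2$ and $\norm{\nabla^2f(x)}^2\le C$ for a universal $C$. Integrating along segments shows that Assumption~\ref{as:K} holds for
\[
\cK_S:=\{G\succeq0:\ G_{ii}=0\text{ for }i\notin S,\ \ \tr G\le CN^2,\ \ w^\top Gw\le C\}.
\]
The vector $c=0$ has error at most $\sqrt C$. The restriction of $w$ to $S$ has error zero, and error at most $1/N$ after rounding to $b=\cO(\log N)$ bits. Hence $\Lambda_b=\cO(n)$. The singletons of $S$ and the set $[N]\setminus S$ form the required partition.

\paragraph{Part (b).}
Fix a deterministic algorithm making fewer than $NH/16$ queries. Count its output as a query, and define $\tau_h$ as before. The \emph{$h$th null run} is the run with links $h$ and $h+1$ deleted. It is independent of $(i_h,u_h)$. It agrees with the true run until a query either has $\alpha_h>0.9$ or asks for component $i_h$ with link $h$ open.

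For large $p$, with probability at least $3/4$, there is no $h$ for which the $h$th null run has a query with $\alpha_h>0.9$. On this event every finite $\tau_h$ is preceded by a query to $i_h$ with link $h$ open. In particular $\tau_h\ge\tau_{h-1}$.

Call link $h$ \emph{cheap} if $i_h$ occurs among the first $\lfloor N/8\rfloor$ queries of the $h$th null run at which that link is open. This has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than half of the links are cheap.

When both events hold, $\tau_h\ge\tau_{h-1}+N/8$ for every link that is not cheap. So $\tau_H\ge1+NH/16$, and the output has $\alpha_H\le0.9$. Lemmas~\ref{lem:chain}(iii) and~\ref{lem:yao} give the bound $NH/64$. \qed

\section{Audited QUILT}

\subsection{Reduction to online learning}

Call $c$ \emph{bad} for $G$ at level $\ell$ if $\norm{w-c}_G>8\lambda2^{-\ell}$. Call $G$ a \emph{counterexample} at level $\ell$ if a draw from the current $\pi_\ell$ is bad with probability at least $1/4$. A learner has \emph{mistake bound} $U$ if it makes an update whenever it is shown a counterexample, and makes at most $U$ updates on any sequence of matrices from $\cK$.

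\begin{lemma}\label{lem:audit}
An epoch of Algorithm~\ref{alg:a} uses $\cO(N\log^2N)$ queries. Suppose Assumptions~\ref{as:gap} and~\ref{as:K} hold, $\lambda\ge e_0$, and the learner has mistake bound $U$. Then the expected number of epochs is at most
\[
2\Big(U+1+\frac{384J\lambda\Delta}{M\eps}\Big).
\]
\end{lemma}
\begin{proof}
Level $\ell$ has at most $M/2^{\ell+1}$ increments, each costing at most $2^{\ell+1}R$ queries. The total is at most $JMR$. Bisection on the sequence $f(x^t)+tr\sqrt\eps/4$, the audit and the remaining checks cost $\cO(JN)$.

A level-$\ell$ increment spans a distance at most $2^\ell r$. Its matrix $G=DD^\top/(2^\ell r)^2$ therefore lies in $\cK$, and it is fixed before its $R$ draws. A draw that is not bad has error $\norm{D^\top(c-w)}\le8\lambda r$.

If $G$ is not a counterexample, Hoeffding's inequality shows that more than half of the draws are not bad, except with probability $e^{-R/8}\le1/(2M)$. In that case each such draw qualifies as $Y$. Moreover, any qualifying $Y$ is within $16\lambda r$ of one of them, so its error is at most $24\lambda r$. Given the earlier epochs, with probability at least $1/2$ this error bound holds for all increments of the epoch that are not counterexamples. Assume this event.

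Suppose $t$ is audited and none of its increments is a counterexample. Then
\[
\norm{g^t-\nabla f(x^t)}\le24J\lambda r=\sqrt\eps/4.
\]
If $\norm{g^t}\le\frac34\sqrt\eps$, the algorithm would have returned $x^t$. Otherwise smoothness gives
\[
f(x^{t+1})\le f(x^t)-r\big(\norm{g^t}-\sqrt\eps/4\big)+\lambda r^2/2\le f(x^t)-r\sqrt\eps/4.
\]
Either case contradicts the choice of $t$.

Thus, with conditional probability at least $1/2$, an epoch returns, moves the anchor or causes an update. There are at most $4\Delta/(Mr\sqrt\eps)=384J\lambda\Delta/(M\eps)$ moves and at most $U$ updates. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

\paragraph{The learner.}
Fix an integer $\beta\ge\log_2(2N)$. Let $C_\ell$ be the set of vectors with at most $2^\ell$ nonzero entries, all in $2^{-\beta}\mathbb Z\cap[-2^\beta,2^\beta]$. Then $\log_2|C_\ell|\le4\beta2^\ell$. Give each vector weight one, and let $\pi_\ell$ be proportional to the weights. On a counterexample at level $\ell$, halve the weights of its bad vectors. Ignore all other matrices.

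Suppose $\beta\ge b$ and $\lambda\ge\Lambda_b$, and consider $u\ge1$ updates at level $\ell$. Each multiplies the total weight by at most $7/8$. The average $\bar G$ of the $u$ counterexamples lies in $\cK$. So some $c\in C_\ell$ has $\norm{w-c}_{\bar G}\le\lambda2^{-\ell}$. By Markov's inequality, this $c$ is bad for at most $u/64$ of them. Hence
\[
2^{-u/64}\le(7/8)^u|C_\ell|,\qquad\text{and so}\qquad u\le8\log_2|C_\ell|.
\]
Summing over the levels gives the mistake bound $U=32\beta M$.

\paragraph{Removing the parameters.}
Run phases with $\beta=2^i\lceil\log_2(2N)\rceil$ for $i=0,1,\dots$. Each phase starts afresh from $x^0$, uses $\lambda:=\beta M^2\eps/(J\Delta)$, and stops after $3400\beta M$ epochs. A phase costs $\cO(\beta N^2\log^2N)$ queries. Any point it returns has been checked with an exact gradient.

Let $\beta^*:=\max\{b,J\Lambda_b\Delta/(M^2\eps)\}$. If $\beta\ge\beta^*$, then $\beta\ge b$ and $\lambda\ge\Lambda_b\ge e_0$. Lemma~\ref{lem:audit} bounds the expected number of epochs needed by $834\beta M$. The phase therefore succeeds with probability at least $3/4$. Costs double from phase to phase, so the expected total is $\cO(\beta^*N^2\log^2N)$. This is the stated bound. \qed

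\subsection{Proof of Theorem~\ref{thm:groups}}

Put $\vartheta:=L^2+\delta_1^2+N\delta_2^2$. Every $G$ satisfying \eqref{eq:nested} has $\tr G\le N\vartheta$ and $\tr((I-P)G)\le\vartheta$. The learner keeps one matrix $A$ for all levels, initially $A=I$. When shown a $G$ with $\tr(A^{-1}G)\ge7\vartheta$, it updates $A\leftarrow A+G/\vartheta$.

\paragraph{Number of updates.}
An update multiplies $\det A$ by at least $1+\tr(A^{-1}G)/\vartheta\ge8$. After $u$ updates, $\tr(A-I)\le uN$ and $\tr((I-P)(A-I))\le u$. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Apply this to the ranges of $P$ and $I-P$, and use $\operatorname{rank}P\le n$:
\[
8^u\le\det A\le(1+uN/n)^ne^u.
\]
With $y=u/n$, this gives $y\le\ln(1+Ny)\le\ln N+y/2+1/5$. Hence $u\le U:=2n\ln(2N)$. It also follows that
\[
d_A:=\tr(I-A^{-1})\le\ln\det A=\cO(n\log N)
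\]
at all times. Fix an integer $s=\cO(n\log^2N)$ that is always at least $8(d_A+2)\ln(8N)$. Set $\lambda^2:=11\vartheta+s\delta_1^2$, so that $\lambda\ge L\ge e_0$.

It remains to choose rules for which a matrix with $\tr(A^{-1}G)<7\vartheta$ is never a counterexample.

\paragraph{Levels with $2^\ell<2s$.}
Average $2^\ell$ independent uniform samples. Since also $2^\ell\le N$,
\[
\E\norm{w-c}_G^2\le(\delta_1^2+\delta_2^2)/2^\ell\le(2s\delta_1^2+N\delta_2^2)/4^\ell\le2\lambda^2/4^\ell.
\]
A draw is bad with probability at most $1/32$.

\paragraph{Levels with $2^\ell\ge2s$.}
Let $V:=(A-I)^{1/2}$, with rows $v_i$. Draw $s$ independent indices with probabilities
\[
p_i:=\frac{v_i^\top A^{-1}v_i+1/N}{d_A+1}.
\]
Let $\Sigma$ be diagonal, with $\Sigma_{ii}$ equal to the number of draws of $i$ divided by $sp_i$. Then $\E\Sigma=I$. For a matrix $D$ with $N$ rows, let $\hat\Theta$ minimize
\begin{equation}\label{eq:ridge}
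\norm{\Sigma^{1/2}(V\Theta-D)}_F^2+\norm\Theta_F^2.
\end{equation}
Estimate $w^\top D$ by $w^\top V\hat\Theta$ plus the average of $k:=2^{\ell-1}$ independent uniform rows of $D-V\hat\Theta$. This estimate equals $c^\top D$ for a vector $c$ that does not depend on $D$ and has $\norm c_0\le s+k\le2^\ell$. This defines $\pi_\ell$, which can be sampled in polynomial time.

For $i$ drawn from $p$, the matrix $A^{-1/2}(v_iv_i^\top/p_i+I)A^{-1/2}$ has mean $I$ and norm at most $d_A+2$. By Lemma~\ref{lem:chern}, the event $\mathcal E:=\{V\Sigma V+I\succeq A/2\}$ has probability at least $7/8$.

Now write $G=DD^\top$ and suppose $\tau:=\tr(A^{-1}G)<7\vartheta$. Put $\Theta_0:=VA^{-1}D$ and $B:=A^{-1}D$. Then $D=V\Theta_0+B$ and $\norm{\Theta_0}_F^2+\norm B_F^2=\tau$. The quadratic \eqref{eq:ridge} is nonnegative and has Hessian $2(V\Sigma V+I)$. Expanding it about $\hat\Theta$ and evaluating at $\Theta_0$ shows that, on $\mathcal E$,
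\[
\norm{V(\hat\Theta-\Theta_0)}_F^2\le\norm{A^{1/2}(\hat\Theta-\Theta_0)}_F^2\le2\big(\norm{\Sigma^{1/2}B}_F^2+\norm{\Theta_0}_F^2\big).
\]
Therefore $\E[\mathbf 1_{\mathcal E}\norm{D-V\hat\Theta}_F^2]\le2\norm B_F^2+4\tau\le6\tau$. Given $\Sigma$, the estimate is unbiased, with variance at most $\norm{D-V\hat\Theta}_F^2/(Nk)$. Hence
\[
\E\big[\mathbf 1_{\mathcal E}\norm{w-c}_G^2\big]\le\frac{6\tau}{Nk}\le\frac{84\vartheta}{4^\ell},\qquad
\Prob(c\text{ is bad})\le\frac18+\frac{84}{64\cdot11}<\frac14.
\]
The learner thus has mistake bound $U=\cO(n\log N)$, and Lemma~\ref{lem:audit} gives the theorem. \qed

\section{Computing the complexity constant}

\subsection{Proof of Corollary~\ref{cor:tree}}

For $n_a\le k<n_{a+1}$, draw $\lfloor k/n_a\rfloor$ independent uniform samples in each level-$a$ cell. The mean squared error is at most $2\tr((I-P_a)G)/(Nk)$. Together with $e_0\le\delta_0$, this gives
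\[
\omega_j^2\le4\cdot2^j\sum_{a:\,n_a\ge2^j}\delta_a^2.
\]
Since $n_{a+1}\ge2n_a$, the right side is at most $8\Gamma^2$, so $\Lambda\le2\max_j\omega_j=\cO(\Gamma)$. Taking fourth roots and summing over $j$ gives $\sqrt{\Lambda_+}=\cO(\sum_a(\sqrt{n_a}\delta_a)^{1/2})=\cO(h\sqrt\Gamma)$.

For the lower bound, take $G:=(N\delta_a^2/n_a)P_a$. Its level-$a'$ trace is zero for $a'>a$. For $a'\le a$ it is at most $N\delta_a^2n_{a'}/n_a\le N\delta_{a'}^2$. So $G\in\cK$. This Gram matrix assigns orthogonal vectors of length $\delta_a$ to the $n_a$ cells. Any $\lfloor n_a/2\rfloor$ indices miss at least half of the cells. Thus $e_{\lfloor n_a/2\rfloor}\ge\delta_a/\sqrt{2n_a}$, and $\Lambda=\Omega(\sqrt{n_a}\delta_a)$. \qed

\subsection{Proof of Corollary~\ref{cor:metric}}

\paragraph{Upper bound.}
Write $G\in\cK$ as the Gram matrix of vectors $\phi_i$. Let $C$ attain $q_k$, and let $o(i)$ be the center nearest to $i$. Compute $\frac1N\sum_i\phi_{o(i)}$ exactly. If $q_k>0$, estimate $\frac1N\sum_i(\phi_i-\phi_{o(i)})$ by $k$ importance samples, with probabilities proportional to $\rho(i,C)$. Each reweighted sample has norm at most $q_k$. Thus $e_{2k}\le q_k/\sqrt k$. With $e_0\le L$, this gives $\Lambda=\cO(\Gamma)$.

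\paragraph{Lower bound.}
The matrix with all entries $L^2$ shows that $\Lambda\ge e_0=L$. If $k<96J$, then $\sqrt kq_k=\cO(\sqrt JL)$. So fix $k\ge96J$ with $q_k>0$, and put $z:=q_k/k$. Let $\mu$ be the uniform probability measure on $[N]$, and let $B(i,r)$ denote a closed ball. We use facility-location radii \cite{mp,badoiu} and ball growing \cite{lr} to find many separated sets.

\emph{Step 1: radii.} Define $r_i$ by $\frac1N\sum_j(r_i-\rho(i,j))_+=z$. Then $z\le r_i\le Nz$, and the triangle inequality gives $|r_i-r_j|\le\rho(i,j)$. Let $\bar r$ be the mean of the $r_i$.

Scan the points by increasing $r_i$, and select $i$ if it is farther than $2r_i$ from all points already selected. The selected centers have cost at most $2\bar r$, and their balls $B(i,r_i)$ are disjoint. Each such ball satisfies $z\le\frac1N\sum_{j\in B(i,r_i)}r_j$, so there are at most $\bar r/z$ centers. If $\bar r<q_k/2$, this contradicts the definition of $q_k$. Hence $\bar r\ge q_k/2$.

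The radii fall into $J$ dyadic classes. So for some $\theta$, the set $X:=\{i:\theta\le r_i<2\theta\}$ has $\mu(X)\theta\ge q_k/(4J)$. For $i\in X$, the definition of $r_i$ gives $\mu(B(i,\theta/2))\le\mu_0:=2z/\theta$.

\emph{Step 2: separated sets.} Put $\zeta:=\theta/(2J)$ and pick a remaining point $i$ of $X$. Since $2^J>N$, there is an integer $0\le a<J$ such that $B(i,(a+1)\zeta)$ contains at most twice as many remaining points as $B(i,a\zeta)$. Keep the remaining points of the smaller ball as a cluster, and remove those of the larger ball. Repeat until no point remains.

The clusters are more than $\zeta$ apart, each has mass at most $\mu_0$, and their total mass is at least $\mu(X)/2$. Merge them into sets of mass in $[\mu_0,2\mu_0)$, discarding a remainder of mass less than $\mu_0$. This gives at least $k/(32J)-1/2$ sets. Let $i_0$ be a center attaining $q_1$. At most one set is within $\zeta/2$ of $i_0$; discard it. There remain sets $A_1,\dots,A_g$ with $g\ge k/(64J)$.

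\emph{Step 3: the Gram matrix.} Define $\phi_i\in\R^g$ by $\phi_i(a):=(\zeta/2-\rho(i,A_a))_+$. Each $\phi_i$ has at most one nonzero coordinate, and each coordinate is $1$-Lipschitz in $i$. If $\phi_i$ and $\phi_j$ are nonzero in different coordinates $a$ and $a'$, then
\[
\norm{\phi_i-\phi_j}\le\zeta-\rho(i,A_a)-\rho(j,A_{a'})\le\rho(i,j).
\]
So \eqref{eq:pair} holds for all pairs. Since $\phi_{i_0}=0$, the mean of the $\phi_i$ has norm at most $q_1\le L$. Their Gram matrix therefore lies in $\cK$.

Every coordinate of the mean is at least $\mu_0\zeta/2=z/(2J)$. A combination of $\lfloor g/2\rfloor$ of the $\phi_i$ vanishes in at least $g/2$ coordinates. Thus
\[
\Lambda\ge\Big(\frac g2\Big)^{3/2}\frac z{2J}=\Omega\Big(\frac{\sqrt k\,q_k}{J^{5/2}}\Big).
\]
Maximizing over $k$ and applying Corollary~\ref{cor:main} completes the proof. \qed

\end{document}
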